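# Majority Illusions at Large Distances in Random Networks

Claude

*Autonomous unpublished manuscript*

*Does a majority illusion disappear when agents consult everyone within distance $r$? We study this question for degree-based opinions, letting first the network size and then $r$ grow. In continuum scale-free percolation the answer changes when the degree variance becomes finite. If the degree tail exponent lies strictly between 1 and 2, agents in the infinite component see the degree-biased opinion distribution. When that distribution favors the minority, almost all of them are under illusion. If the exponent exceeds 2, they see the true opinion distribution of their component, along a set of radii of density one. This second result assumes that the model is supercritical with slowly decaying edge probabilities, or that it has dimension at least two and large edge density. Supercritical Erdős–Rényi graphs behave like the infinite-variance case.*

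## 1 Introduction

**Table 1.** Large-radius behavior under degree-based colorings. Here $\kappa$ is the degree tail exponent of continuum scale-free percolation (CSFP). The numbers $p$, $p_\infty$ and $\hat p$ are the probabilities of being red for a random node, a node of the infinite component, and an endpoint of a random edge. The second row assumes $p,p_\infty<\frac12<\hat p$ and that most nodes lie in the infinite component. The last column holds along radii of density one, under condition (S) of Section 3.4.

| | Erdős–Rényi, $c>1$ | CSFP, $1<\kappa<2$ | CSFP, $\kappa>2$ |
|---|---|---|---|
| Red share of a large ball in the infinite component | $\hat p$ (Prop. 3.1) | $\hat p$ (Th. 3.3) | $p_\infty$ (Th. 3.4) |
| Limiting probability that most agents are under illusion (Cor. 3.8) | **1** | **1** | **0** |

A person who suspects that their friends are unrepresentative has an obvious remedy: ask the friends of those friends, and then their friends. An agent whose neighbors mostly hold the globally less common opinion is under *majority illusion* [2]. Earlier work examines which graphs permit this [3] and how hard that is to decide [4]. Venema-Los, Christoff, Donderwinkel and Grossi [1] study its probability in large random networks, and exhibit a CSFP model in which most agents are under illusion with high probability. Their agents look one step away. We ask: *"In which large random networks does looking further remove the illusion?"*

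More observations need not help. The nodes in a ball are found by following edges, which favors high degrees. On the other hand, a ball in a spatial network may fill whole regions, low-degree nodes included. We determine which effect prevails.

**Contribution.** Our main result is the transition at $\kappa=2$ in Table 1. The infinite-variance side includes the example of [1], whose illusion turns out to cover almost the entire infinite component at large radii. The finite-variance side includes all edge densities above the critical one when edge probabilities decay with exponent $\alpha<2d$. We also correct one case of the Erdős–Rényi theorem of [1].

**Related work and modeling choices.** We use the graphs and degree-based colorings of [1]. Scale-free percolation was introduced in [10], and its continuum version in [11].

Majorities in larger neighborhoods have been studied for worst-case graphs [5], and a multi-step friendship paradox has been studied using random walks [6]. The degree bias of breadth-first samples in tree-like graphs is known [7]. Proposition 3.1 is an instance of it, included for comparison.

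General ergodic theorems for ball averages assume volume doubling or a related covering condition [8]. Such conditions are not to be expected for $\alpha<2d$, where distances in long-range percolation are polylogarithmic [9]. Our proof uses independence in their place.

Two geometric ideas are borrowed. Doubly exponential growth driven by the largest weights goes back to [12], and is used for distances in scale-free percolation in [10, 13]. Bounding growth by splitting a path at a long edge comes from [14]; see [15] for the scale-free setting. Those works concern growth and distances, whereas we need the composition of a ball.

## 2 Preliminaries

### 2.1 Graphs and Majority Illusions

Nodes are red or blue. We write $B_r(v)$ for the set of nodes at graph distance at most $r$ from $v$.

**Definition 1 (Illusion at radius $r$).** A node $v$ is under *$r$-illusion* if one color has a strict majority in the graph and the other has a strict majority in $B_r(v)\setminus\{v\}$. The graph is in $\mathtt{Mm}_r$ *illusion* if more than half of its nodes are under $r$-illusion.

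For $r=1$ these are the notions of [1].

### 2.2 Large Random Graphs

**Random network models.** The Erdős–Rényi graph with edge probability $c/n$ converges locally in probability to the $\operatorname{Poisson}(c)$ branching tree with root $o$.

For CSFP, fix $d\ge1$, $\lambda>0$, $\alpha>d$ and $\beta$ with
$$\kappa:=\alpha\beta/d>1 .$$
The nodes $y=(x,w)$ form a Poisson process on $\mathbb R^d\times[1,\infty)$ with intensity $\nu=dx\,\beta w^{-\beta-1}dw$. Given the nodes, pairs are joined independently with probability
$$\varphi(y,y')=1-\exp\big(-\lambda ww'|x-x'|^{-\alpha}\big).$$
The restrictions to $[0,n]^d$ converge locally in probability to this graph with an added root $o=(0,W)$, where $\mathbb P(W>w)=w^{-\beta}$ [16].

Integrating over positions shows that $y$ has expected degree $\mu(y)=\mu_0w^{d/\alpha}$, where $\mu_0$ is proportional to $\lambda^{d/\alpha}$. We call $\mu(y)$ the *mass* of $y$. For $t\ge\mu_0$, nodes of mass above $t$ have spatial density $(t/\mu_0)^{-\kappa}$, and
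$$\int_{\mu(y')>t}\varphi(y,y')\,\nu(dy')=\mu(y)\,(t/\mu_0)^{1-\kappa}.\tag{1}$$
Thus degrees have finite variance exactly when $\kappa>2$. The mass $\hat\mu$ of a neighbor has tail $(t/\mu_0)^{1-\kappa}$.

In either limit graph, write $B_r=B_r(o)$ and $L_r=B_r\setminus B_{r-1}$. Let $\mathcal C$ be the event that the component of $o$ is infinite, and let $\theta=\mathbb P(\mathcal C)$. For CSFP put $\lambda_c=\inf\{\lambda:\theta>0\}$.

We use Poisson thinning and the Mecke formula [17]. Let $\mathcal F_r$ record the nodes of $B_r$ and the edges at $B_{r-1}$. Given $\mathcal F_r$, the nodes outside $B_r$ form a Poisson process with intensity
$$\nu_r(dy)=\prod_{u\in B_{r-1}}(1-\varphi(u,y))\,\nu(dy).\tag{2}$$
Their edges to each other and to $L_r$ are still independent, with probabilities $\varphi$.

**Random colorings.** Fix any $\pi:\mathbb N_0\to[0,1]$. Each node $v$ has an independent uniform label $U_v\in[0,1]$ and is red if $U_v\le\pi(\deg v)$. With $D=\deg o$, define
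$$p=\mathbb E\,\pi(D),\qquad p_\infty=\mathbb E[\pi(D)\mid\mathcal C],\qquad \hat p=\frac{\mathbb E[D\pi(D)]}{\mathbb E D}.$$
For Erdős–Rényi graphs $\hat p=\mathbb E\,\pi(1+\operatorname{Poisson}(c))$. For CSFP, $\hat p=\mathbb E\,\pi(1+\operatorname{Poisson}(\hat\mu))$. Let $R_r$ be the proportion of red nodes in $B_r$.

## 3 Majority Illusions at Large Distances

We first explain the method, then treat the three columns of Table 1, and finally derive the 0-1 laws. Two auxiliary proofs are in Appendix A. Positive constants $C,c'$ may change from line to line.

### 3.1 Proof Strategy

Degree-based colorings preserve local convergence in probability [1, Proposition 3.3]. Hence, if $p<\frac12$, the proportion of nodes under $r$-illusion converges in probability to
$$I_r=\mathbb P\big(\text{red has a strict majority in }B_r\setminus\{o\}\big).$$
The probability of $\mathtt{Mm}_r$ illusion therefore tends to 1 if $I_r>\frac12$, and to 0 if $I_r<\frac12$. It remains to study $R_r$.

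For $\kappa<2$, we show that almost all of a ball consists of neighbors of a few widely separated hubs. For $\kappa>2$, we show that at most radii almost all of it consists of the largest components of typical spatial boxes. The difficulty is that the ball itself selects these boxes.

### 3.2 The Erdős–Rényi Case

**Proposition 3.1.** *For $c>1$, almost surely on $\mathcal C$, $R_r\to\hat p$.*

*Proof.* List the nodes in breadth-first order. Their offspring numbers and labels can be read from an i.i.d. sequence, and $B_r$ is an initial segment of the list. Each node other than $o$ has degree one more than its offspring number. The strong law of large numbers gives the claim. ∎

**Proposition 3.2.** *Let $\pi(j)=\mathbb P(\operatorname{Poisson}(c+1)\le j)$. Then $p<\frac12<\hat p$. For all sufficiently large $c$, also $I_1>\frac12$.*

*Proof.* Let $S$ be the difference of two independent $\operatorname{Poisson}(c)$ variables, and let $Y\sim\operatorname{Poisson}(1)$ be independent of it. Then $p=\mathbb P(S+Y\le0)$ and $\hat p=\mathbb P(S+Y\le1)$.

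The law of $S$ is symmetric, and by Cauchy–Schwarz its largest atom is $s_0=\mathbb P(S=0)$. Conditioning on $Y$ gives
$$p-\tfrac12\le s_0\big(e^{-1}-\tfrac12\big)<0,$$
$$\hat p-\tfrac12\ge s_0\,\mathbb E\big[\tfrac32-Y-\mathbf 1_{Y=0}\big]=s_0\big(\tfrac12-e^{-1}\big)>0 .$$

The numbers of red and blue neighbors of $o$ are independent Poisson variables. Their difference has variance $c$ and mean $c(2\hat p-1)$. This mean is at least $c'\sqrt c$ for large $c$, because $s_0\sim(4\pi c)^{-1/2}$. The central limit theorem gives $\liminf_{c\to\infty}I_1>\frac12$. ∎

**Remark 1.** This is the coloring of [1, Theorem 3.5] with $x_0=c+1$. That theorem gives limiting illusion probability 0, but for large $c$ the limit is 1. Its proof assigns neighbors of the root the degree law $\operatorname{Poisson}(c)$, where $1+\operatorname{Poisson}(c)$ is needed.

### 3.3 The Infinite-Variance Case

**Theorem 3.3.** *In CSFP with $1<\kappa<2$ and any $\lambda>0$, $R_r\to\hat p$ in probability on $\mathcal C$.*

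*Proof.* Put $a=\kappa-1\in(0,1)$. Let $X_r$ be the largest mass in $B_r$, and $Z_r$ the total mass of $B_r$. Asymptotic estimates below hold almost surely on $\mathcal C$.

*Step 1: growth of the masses.* Define
$$\Lambda_r(t)=\int_{\mu(y)>t}\Big(1-\prod_{u\in B_r}(1-\varphi(u,y))\Big)\nu(dy).$$
By (1), $\Lambda_r(t)\ge X_r(t/\mu_0)^{-a}$ for $t\ge\mu_0$. By (2), the number of nodes of mass above $t$ in $L_{r+1}$ is conditionally Poisson with mean $\Lambda_r(t)-\Lambda_{r-1}(t)$. Hence $e^{\Lambda_r(t)}\mathbf 1\{X_{r+1}\le t\}$ is a nonnegative martingale of mean at most one, and
$$\mathbb P\big(\exists r:\ \Lambda_r(t)\ge j,\ X_{r+1}\le t\big)\le e^{-j}.\tag{3}$$

We claim that $X_r\to\infty$ on $\mathcal C$. If $X_r\le t$ for all $r$, then $\Lambda_r(t)$ stays bounded by (3). Since $\varphi$ increases with the weight, $\Lambda_r(t)\ge(t/\mu_0)^{-\kappa}\Lambda_r(0)$. The conditional means of the layer sizes are then summable, so the component is finite.

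Apply (3) with $t=2^j$ and use Borel–Cantelli. Eventually
$$X_r\le CX_{r+1}^a\log X_{r+1}.\tag{4}$$
In particular $\log X_r$ grows at least exponentially, so $r=O(\log\log X_r)$.

Given $\mathcal F_r$, the nodes of $L_{r+1}$ with mass at most $t$ have expected total mass at most $CZ_rt^{1-a}$, by (1). The expected number with mass above $t$ is at most $CZ_rt^{-a}$. Use Markov's inequality, a union bound over dyadic $t$, and Borel–Cantelli. For all large $r$ and all $t\ge2$,
$$\sum_{y\in L_{r+1},\ \mu(y)\le t}\mu(y)\le Cr^2Z_rt^{1-a}\log^2t,\qquad X_{r+1}\le(r^2Z_r)^{1/a}.\tag{5}$$
Taking $t=X_{r+1}$ and using (4),
$$\frac{Z_{r+1}}{X_{r+1}}\le Cr^2(\log X_{r+1})^3\,\frac{Z_r}{X_r}.$$
Thus $\log(Z_r/X_r)=O((\log\log X_r)^2)$. Together with (4) and (5), this gives
$$Z_r=T^{1+o(1)},\qquad\text{where }T=T_r:=Z_{r-1}^{1/a}.$$

*Step 2: separated hubs.* Let $\varepsilon=a/10$. Call a node of $L_r$ a *hub* if its mass exceeds $T^{1-\varepsilon}$. There are at most $T^{\varepsilon+o(1)}$ hubs. By (5), the other nodes of $B_r$ have total mass at most
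$$T^a+T^{a+(1-\varepsilon)(1-a)+o(1)}=o(Z_r).\tag{6}$$
Since masses are at least $\mu_0$, also $|B_r|=o(Z_r)$.

Given $\mathcal F_{r-1}$, the hubs form a Poisson process. Its intensity is bounded by $\nu$ and has total at most $CT^{a\varepsilon}$. So the expected number of pairs of hubs with $|x-x'|^d\le T^{1+a/2}$ is at most
$$CT^{a\varepsilon}\,T^{1+a/2}\,T^{-\kappa(1-\varepsilon)}\le CT^{-a/5}.$$
This is summable in $r$. By the conditional Borel–Cantelli lemma, eventually there are no such pairs.

Since $\alpha>d$ and $\varphi\le1$, we have $\varphi(y,y')\le C\mu(y)\mu(y')|x-x'|^{-d}$. Every position is at distance at least $\frac12T^{(1+a/2)/d}$ from one of any two hubs. Therefore, for fixed $K$,
$$\sum_{\text{hubs }u\ne u'}\int_{\mu(y)\le K}\varphi(u,y)\varphi(u',y)\,\nu(dy)\le Z_r\,T^{\varepsilon-a/2+o(1)}=o(Z_r).\tag{7}$$

*Step 3: the next layer.* Condition on $\mathcal F_r$ and set $\sigma(dy)=\sum_{u\in B_r}\varphi(u,y)\nu(dy)$. Under the probability measure $\sigma/Z_r$, the mass has the law of $\hat\mu$.

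Let $\sigma_+$ be the intensity of $L_{r+1}$, and $\sigma_1$ the intensity of its nodes with exactly one neighbor in $B_r$. Then $\sigma_1\le\sigma_+\le\sigma$ and $\sigma_+\le\nu$. Moreover,
$$\frac{d\sigma_1}{d\nu}(y)\ge\sum_{\text{hubs }u}\varphi(u,y)-\sum_{\text{hubs }u\ne u'}\varphi(u,y)\varphi(u',y)-\sum_{\text{other }u\in B_r}\varphi(u,y).$$
By (6) and (7), $(\sigma-\sigma_1)\{\mu\le K\}=o(Z_r)$.

A node added at $y$ has a Poisson number of neighbors outside $B_r$, with mean $\mu_r(y)=\int\varphi(y,y')\nu_r(dy')$. The measure $\nu-\nu_r$ has total at most $Z_{r-1}$. Splitting according to whether $\mu(y')\le t$ gives
$$\int_{\mu\le K}(\mu-\mu_r)\,d\sigma_+\le tZ_{r-1}+K(t/\mu_0)^{-a}Z_r .$$
As $t$ is arbitrary, the left side is $o(Z_r)$. Let $N_r$ count the red nodes of $L_{r+1}$ with mass at most $K$. The Mecke formula now yields
$$\mathbb E[N_r\mid\mathcal F_r]/Z_r\to\mathbb E\big[\pi(1+\operatorname{Poisson}(\hat\mu));\ \hat\mu\le K\big].$$

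For the variance, add two nodes $y,y'$ of mass at most $K$ at Euclidean distance more than $t$. Their edges to $L_r$ are independent. Their numbers of other neighbors can be coupled with independent copies of the one-point laws, with error probability at most
$$\varphi(y,y')+2\int\varphi(y,z)\varphi(y',z)\,\nu(dz).$$
This is bounded by some $\delta_K(t)$ that tends to 0 as $t\to\infty$. The two-point Mecke formula gives
$$\operatorname{Var}(N_r\mid\mathcal F_r)\le C(1+t^d)Z_r+\delta_K(t)Z_r^2 .$$
So the conditional variance is $o(Z_r^2)$.

The same estimates with $\pi\equiv1$ count all nodes of $L_{r+1}$ of mass at most $K$. The expected number of heavier ones is at most $CK^{-a}Z_r$, and $|B_r|=o(Z_r)$. Letting $K\to\infty$, we obtain for every $\eta>0$
$$\mathbb P(|R_{r+1}-\hat p|>\eta\mid\mathcal F_r)\to0\quad\text{almost surely on }\mathcal C .$$
The events $\{L_r\neq\emptyset\}\in\mathcal F_r$ decrease to $\mathcal C$, so dominated convergence finishes the proof. ∎

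### 3.4 The Finite-Variance Case

We assume the following condition, where $\lambda_0(d,\alpha)$ is a finite constant chosen in Appendix A.2.

> **(S)** Either $\alpha<2d$ and $\lambda>\lambda_c$, or $d\ge2$ and $\lambda\ge\lambda_0(d,\alpha)$.

**Theorem 3.4.** *In CSFP with $\kappa>2$ satisfying (S), almost surely on $\mathcal C$,*
$$\frac1N\sum_{r=1}^N|R_r-p_\infty|\to0 .$$

Because $\kappa>2$, we can fix $q$ with $d/\alpha<q<\min\{1,\beta/2\}$, and then $s\in(1,2]$ with $q(1+s)<\beta$. Put
$$\xi=\alpha q-d>0,\qquad\zeta=\min\{1,\xi(s-1)/3\}.$$
We will use the bound
$$\varphi(y,y')\le(ww')^q\min\{1,\lambda^q|x-x'|^{-\alpha q}\}.\tag{8}$$

The first lemma, proved in Appendix A.1, says that the last layer is usually a small part of the ball.

**Lemma 3.5.** *If $\kappa>2$, then almost surely $\frac1N\sum_{r=1}^N|L_r|/|B_r|\to0$.*

The second lemma says that a ball cannot concentrate on very unusual boxes. Tile space by a grid of boxes $Q_z$, $z\in\mathbb Z^d$, of integer side $M$, with $o\in Q_0$. The *content* $\omega_z$ of a box consists of its nodes (in relative position), their labels, and the edges between them. For $z\ne0$ the contents are i.i.d. Define the *load* of a content by
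$$m(\omega)=\max\Big\{\sum_{v\in\omega}w_v^q,\ 2M^d\,\mathbb EW^q\Big\}.$$
The load bounds the number of nodes. It takes its minimum value with probability at least $\frac12$, and it satisfies $\mathbb E\,m^{1+s}\le CM^{d(1+s)}$.

**Lemma 3.6.** *Let $\kappa>2$. There is a constant $C$, independent of $M$, $h$ and $\ell$, such that the following hold almost surely on $\mathcal C$.*

*(i) For any given function $h$ of the content with $0\le h\le m$,*
$$\limsup_{r\to\infty}\frac1{|B_r|}\sum_{z:\,Q_z\text{ meets }B_r}h(\omega_z)\le CM^C\,\mathbb E[mh].$$

*(ii) For any given $\ell\ge1$ and all large $r$, at most $C\ell^{-\zeta}|B_r|$ nodes are endpoints of an edge within $B_r$ of Euclidean length above $\ell$.*

*Proof.* We use the following form of Chow's strong law [18]. Suppose that, given the past, $Y_i$ has finite mean and is a sum of independent nonnegative terms whose $s$-th moments add up to at most a predictable number $b_i$. Then almost surely
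$$\sum_{i\le N}\big(Y_i-\mathbb E[Y_i\mid\text{past}]\big)=o\Big(\sum_{i\le N}b_i\Big)+O(1).\tag{9}$$
Indeed, dividing the $i$-th difference by $1+b_1+\dots+b_i$ gives an $L^s$-bounded martingale, by the von Bahr–Esseen inequality. Kronecker's lemma then gives (9).

*The exploration.* Write $m_z=m(\omega_z)$. Given the contents, (8) bounds the probability of an edge between $Q_z$ and $Q_{z'}$ by
$$\min\{1,\ C_0m_zm_{z'}|z-z'|^{-\alpha q}\},\tag{10}$$
with $C_0$ independent of $M$. Declare two boxes *linked* if an edge joins them. Add further links independently, so that the conditional link probability is exactly (10).

Starting with $z_1=0$, *open* boxes $z_1,z_2,\dots$ in order of their graph distance from $o$, breaking ties by a fixed rule. Opening a box reveals its links, the contents of the boxes linked to it, and all edges at its nodes.

The next box is determined by what has been revealed. This is because a shortest path to the unopened boxes uses only edges with an endpoint in an opened box. The boxes meeting $B_r$ form an initial segment of the list, of length at most $|B_r|$.

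Given the past, the unrevealed contents are independent. Each has its original law weighted by the probability of having no link to an opened box. This weight is nonincreasing in the load, and the load is minimal with probability at least $\frac12$. Hence each conditional law has density at most 2 with respect to the original law.

*Proof of (i).* Let $Y_i$ be the sum of $h$ over the boxes first revealed at step $i$, and put $A_N=\sum_{i\le N}m_{z_i}$. Summing (10) over $z'$ shows that $Y_i$ has conditional mean at most $C_1m_{z_i}\mathbb E[mh]$. The $s$-th moments of its terms add up to at most $C_1m_{z_i}\mathbb E\,m^{1+s}$. By (9),
$$\sum_{i\le N}Y_i\le\big(C_1\mathbb E[mh]+o(1)\big)A_N.\tag{11}$$

Choose $K$ with $C_1K^{1-s}\mathbb E\,m^{1+s}=\frac12$, so that $K\le CM^C$. Every opened box other than $Q_0$ was revealed at an earlier step. Taking $h=m\mathbf 1_{m>K}$ in (11) therefore gives
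$$A_N\le m_0+KN+\big(\tfrac12+o(1)\big)A_N .$$
So eventually $A_N\le3KN$. Substituting this into (11) proves (i).

*Proof of (ii).* Take $M=1$; we may assume that $\ell$ is large. By (11) with $h=m$, the total load revealed in $N$ steps is eventually at most $CN$.

Call a box *light* if its load is at most $J=\ell^{\xi/3}$. Call a link *long* if $|z-z'|>\ell-\sqrt d$. Now let $Y_i$ count the long links with a light end that are first seen at step $i$.

Unrevealed boxes contribute at most $Cm_{z_i}\ell^{-\xi}$ to its conditional mean. For revealed boxes, use $m_zm_{z'}\le J(m_z+m_{z'})$ in (10). Summing over $i\le N$, the conditional means total at most $CJ\ell^{-\xi}$ times the revealed load. By (9), eventually $\sum_{i\le N}Y_i\le CJ\ell^{-\xi}N$.

The light ends of these links contain at most $CJ^2\ell^{-\xi}N$ nodes. By (i), eventually at most $CJ^{1-s}|B_r|$ nodes of $B_r$ lie in boxes that are not light. Every node counted in (ii) is of one of these two kinds, and both $J^2\ell^{-\xi}$ and $J^{1-s}$ are at most $\ell^{-\zeta}$. ∎

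We next define the typical boxes. Fix $\eta>0$, let $\ell$ be a large power of two, and set $M=\ell^3$ and $k=\ell^{\zeta/2}$. In a box of side $M$, let $H$ be the graph formed by its internal edges of length at most $\ell$. A node is *large* if its component in $H$ has at least $k$ nodes. It is *locally red* if $U_v\le\pi(\deg_Hv)$. The box is *good* if:

1. it has at most $2M^d$ nodes;
2. its large nodes form one component of $H$, called its *core*;
3. the proportion of locally red nodes in the core is within $\eta$ of $p_\infty$.

**Lemma 3.7.** *If $\kappa>2$ and (S) holds, the probability that a box is not good decays faster than every power of $\ell$.*

The proof is in Appendix A.2.

*Proof of Theorem 3.4.* Apply Lemma 3.6(i) with $h=m\mathbf 1\{\text{not good}\}$. Hölder's inequality and Lemma 3.7 give $CM^C\mathbb E[mh]<\eta$ for large $\ell$. So eventually at most $\eta|B_r|$ nodes of $B_r$ lie in boxes that are not good. This holds simultaneously for all $M^d$ integer shifts of the grid.

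For each $r$, averaging over shifts gives a grid in which at most $C(\ell/M)|B_r|$ nodes of $B_r$ are within distance $\ell$ of a box boundary. Use that grid. Call a node of $B_r$ *exposed* if it lies in $L_r$ or has an edge outside the graph $H$ of its box. By Lemma 3.6(ii), the number of exposed nodes eventually satisfies
$$E_r\le C\ell^{-\zeta}|B_r|+|L_r|.$$

Consider the cores of good boxes that lie entirely in $B_r$. Every other node of $B_r$ is of one of three kinds.

- It lies in a box that is not good. There are at most $\eta|B_r|$ such nodes.
- It lies in a core only partly contained in $B_r$. That core is connected, so it meets $L_r$. There are at most $2M^d|L_r|$ such nodes.
- Its component in $H$ has fewer than $k$ nodes. On $\mathcal C$ that component contains an exposed node, so there are at most $kE_r$ such nodes.

A node that is not exposed is red exactly when it is locally red. Therefore, for all large $r$,
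$$|R_r-p_\infty|\le2\eta+C\ell^{-\zeta/2}+(2M^d+k+1)\frac{|L_r|}{|B_r|}.\tag{12}$$
Average over $r$ and apply Lemma 3.5. Then let $\ell\to\infty$, and finally $\eta\to0$. ∎

### 3.5 The 0-1 Laws

Let $p^*=\hat p$ in the settings of Proposition 3.1 and Theorem 3.3. Let $p^*=p_\infty$ in the setting of Theorem 3.4. In that last setting, limits in $r$ below are taken along a deterministic set of radii of density one.

Let $f\le1-\theta$ be the probability that the component of $o$ is finite and that red has a strict majority among its other nodes.

**Corollary 3.8.** *In any of these three settings, suppose $p<\frac12$. Then*
$$I_r\to\begin{cases}\theta+f&\text{if }p^*>\frac12,\\ f&\text{if }p^*<\frac12.\end{cases}$$
*If also $\theta>\frac12$, then for each sufficiently large such $r$, the probability of $\mathtt{Mm}_r$ illusion tends, as $n\to\infty$, to 1 in the first case and to 0 in the second.*

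*Proof.* In each setting $R_r\to p^*$ in probability on $\mathcal C$. For Theorem 3.4, dominated convergence shows that the Cesàro means of $\mathbb E[|R_r-p_\infty|;\mathcal C]$ tend to 0, which supplies the set of radii. Removing $o$ does not affect the limit on $\mathcal C$. Outside $\mathcal C$, the ball is eventually the whole component. Now apply Section 3.1. ∎

A single family of threshold colorings shows both sides of the transition.

**Corollary 3.9.** *Let $d\ge2$, $\kappa\ne2$ and $2^{1/\kappa}<t<2^{1/(\kappa-1)}$. Color a node red exactly when its degree exceeds $t\mu_0$. For every $\varepsilon>0$ and all sufficiently large $\lambda$, red is the global minority and*
$$\lim_rI_r>1-\varepsilon\ \text{ if }\kappa<2,\qquad\lim_rI_r<\varepsilon\ \text{ if }\kappa>2 .$$

*Proof.* As $\lambda\to\infty$ we have $\mu_0\to\infty$, so degrees concentrate around masses. Hence $p\to t^{-\kappa}<\frac12$ and $\hat p\to t^{1-\kappa}>\frac12$. Also $\theta\to1$ by Appendix A.2, and $p_\infty\le p/\theta$. Apply Corollary 3.8. ∎

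**Remark 2.** The CSFP example of [1] has $\kappa=1.01$, $\mu_0=1$ and $p<\frac12$, and nodes of degree above 10 are red. Here
$$\hat p\ge20^{-0.01}\,\mathbb P(\operatorname{Poisson}(20)\ge10)>0.9 .$$
Applying (3) with thresholds $t_1=100$ and $t_{j+1}=t_j^2$ gives
$$\theta\ge1-\exp(-100^{-0.01})-\sum_{j\ge1}\exp(-t_j^{0.98})>0.6 .$$
So for every sufficiently large fixed $r$, this network is in $\mathtt{Mm}_r$ illusion with probability tending to 1.

## 4 Discussion and Conclusions

In supercritical Erdős–Rényi graphs, and in CSFP with $1<\kappa<2$, looking further removes the sampling noise but keeps the degree bias. An illusion caused by that bias then spreads to almost the whole infinite component. In CSFP with $\kappa>2$, under (S), the degree bias disappears at almost all radii. The only remaining error is that agents cannot see other components.

Three questions remain open:

- We have not treated the boundary case $\kappa=2$.
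- For $\alpha\ge2d$ we need $d\ge2$ and large $\lambda$, although (S) is used only in Lemma 3.7.
- Theorem 3.4 allows exceptional radii of density zero. By (12), proving $|L_r|/|B_r|\to0$ would remove them.

## A Omitted proofs and auxiliary material

### A.1 Proof of Lemma 3.5

Define
$$V_r=\sup_{w\ge1}\ w^{-q}\,\mathbb E\Big[\sum_{v\in B_r}w_v^q\ \Big|\ W=w\Big].$$
Fix $t\ge0$. If $v\in B_r$ has Euclidean distance more than $rt$ from $o$, a shortest path to it contains an edge longer than $t$. That edge goes from some $L_j$ to some $y\in L_{j+1}$. The rest of the path avoids $B_j$ and has at most $r-1-j$ edges.

Condition on $\mathcal F_j$, and use $\nu_j\le\nu$, the Mecke formula, (8) and $\mathbb EW^{2q}<\infty$. This gives
$$V_r\le1+C(rt)^d+C\min\{1,t^{-\xi}\}\sum_{j<r}V_jV_{r-1-j}.$$

With $t=0$, comparison with the Catalan recursion shows that $g=\limsup r^{-1}\log V_r$ is finite. If $g>0$, the choice $t=e^{gr/(2d)}$ gives
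$$g\le\max\{g/2,\ g-g\xi/(2d)\},$$
a contradiction. Thus $\mathbb E|B_r|=e^{o(r)}$. By Markov's inequality and Borel–Cantelli, $\log|B_r|=o(r)$ almost surely. Finally,
$$\sum_{r=1}^N\frac{|L_r|}{|B_r|}\le\sum_{r=1}^N\log\frac{|B_r|}{|B_{r-1}|}=\log|B_N|.\qquad∎$$

### A.2 Proof of Lemma 3.7

Call a probability *negligible* if it decays faster than every power of $\ell$. Property 1 fails with negligible probability by a Poisson tail bound.

**The proportion of locally red nodes.** Define "large" and "locally red" also in the whole space, using all edges of length at most $\ell$. Both properties are determined within Euclidean distance $(k+1)\ell\le\ell^2$ of the node. By (8), $o$ has an edge longer than $\ell$ with probability at most $C\ell^{-\xi}$.

If $\mathcal C$ occurs and $o$ is not large, its short-edge component contains an endpoint of a long edge. Each such endpoint accounts for fewer than $k$ nodes. By the Mecke formula and translation invariance, this event has probability at most $Ck\ell^{-\xi}\to0$.

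The probability that the full component of $o$ is finite with at least $k$ nodes also tends to 0. Hence
$$\mathbb P(o\text{ large})\to\theta,\qquad\mathbb P(o\text{ large and locally red})\to\theta p_\infty .$$

Cut the box into $\ell^d$ cubes of side $\ell^2$. Outside an event of negligible probability, each holds at most $2\ell^{2d}$ nodes. The outer layer of cubes then holds $o(M^d)$ nodes. In the other cubes, the whole-space definitions agree with those given by $H$.

Divide the two counts in each inner cube by $\ell^{2d}$. Their means are the two probabilities above, and truncation at 2 changes these means by $o(1)$. The cubes split into $3^d$ families, within each of which the counts are independent. By Hoeffding's inequality, the proportion of locally red nodes among large nodes is within $\eta$ of $p_\infty$, except with negligible probability.

**Uniqueness of the core.** Let $\rho$ be the largest power of two not exceeding $k^{1/(2\alpha)}$. Then $\ell^{c'}\le\rho\le\ell^{1/4}$ for large $\ell$. Cut the box into cubes of side $\rho$.

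Given the nodes, the edge set is a union of independent edge sets with parameters $\lambda_1,\lambda_2>0$, for any choice with $\lambda_1+\lambda_2=\lambda$. We show below that, except with negligible probability, the first set contains a connected subgraph $\Gamma$ of $H$ meeting every cube.

Given such a $\Gamma$, reveal the edges of the second set that do not touch it. This determines the components of $H\setminus\Gamma$. Every node is within distance $\sqrt d\rho\le\ell$ of $\Gamma$. So a component with at least $k$ nodes fails to attach to $\Gamma$ in $H$ with probability at most
$$\exp\big(-\lambda_2k(\sqrt d\rho)^{-\alpha}\big)\le e^{-c'\sqrt k}.$$
A union bound over at most $2M^d$ components proves property 2. Together with the previous paragraph, this gives property 3. It remains to construct $\Gamma$.

*Case $\alpha<2d$ and $\lambda>\lambda_c$.* Choose $\lambda_c<\lambda'<\lambda_1<\lambda$, and split the first edge set into parts with parameters $\lambda'$ and $\lambda_1-\lambda'$. We use the finite-box theorem of Deprez and Wüthrich [11], which extends a result of [9]:

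> If $d<\alpha<2d$, $\kappa>1$ and $\theta(\lambda')>0$, then for some $c'>0$ and all large $\rho$, the graph in a cube of side $\rho$ has a component with at least $c'\rho^d$ nodes with probability at least $1-\exp(-\rho^{c'})$.

Two such components in adjacent cubes are joined by an edge of the other part with probability at least $1-\exp(-c'\rho^{2d-\alpha})$. All these edges have length at most $\ell$. A union bound gives $\Gamma$.

*Case $d\ge2$ and $\lambda$ large.* Take $\lambda_1=\lambda/2$. Tile space by cells whose side $b$ is a fixed power of two, and choose a representative node in each nonempty cell. Call a cell *open* if it and its $2d$ neighboring cells are nonempty, and its representative is joined to theirs in the first edge set.

This is a finite-range dependent site percolation. Its density is as close to 1 as desired if first $b$ and then $\lambda$ is large. By [19], it then dominates independent site percolation of density as close to 1 as desired.

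By [20], for $d\ge2$ and sufficiently high density, a lattice cube of side $j$ has an open cluster covering more than $\frac34$ of its sites with probability at least $1-\exp(-c'j^{d-1})$. Fix $b$ and $\lambda_0(d,\alpha)$ so that this applies and the open cells percolate.

Use this bound for every lattice cube of $(\rho/b)^d$ cells in the box. The clusters of two cubes shifted by one cell must intersect. The union of all these clusters is therefore connected, and its representatives form $\Gamma$. ∎

The last comparison also shows that $\theta\to1$ as $\lambda\to\infty$ when $d\ge2$, for every $\kappa>1$. With probability close to 1, the cell containing the origin lies in an infinite open cluster and $o$ is joined to its representative.
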